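# Bootstrapping a variational blockmodel when the blockmodel is wrong: limit theory and a sharp degree threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic blockmodels are routinely fitted by variational inference to networks that have no true blocks. We develop the sampling theory of this procedure for a network with $n$ vertices and average degree of order $d\ge\log n$, generated by a smooth graphon of arbitrary rank. Under transversality and nondegeneracy conditions on the population fit, every consistent stationary point of the evidence lower bound estimates its target at the rate $n^{-1/2}+d^{-1}$. When the fitted classes touch in the latent space, this rate is exact. In that case the estimator has a centered normal limit, and the vertex-weighted percentile bootstrap is valid for all nondegenerate contrasts, if and only if $d/\sqrt n\to\infty$. We compute the limiting coverage at the threshold. We also show that no estimator improves the term $d^{-1}$ by a power of $n$, uniformly over Lipschitz latent densities. Below the threshold, a two-sample test can reject with probability tending to one although both networks come from the same population.

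## 1 Introduction

Variational inference is a standard way to fit a stochastic blockmodel (Daudin, Picard and Robin, 2008). Its behavior is well understood when the network is generated by a blockmodel. Celisse, Daudin and Pierre (2012) studied consistency. Bickel et al. (2013) proved asymptotic normality and validity of the parametric bootstrap when the average degree grows faster than $\log n$. Their argument rests on the fact that every vertex can be classified correctly.

Chen, Wang and Erosheva (2018) proposed a different point of view. They treat the fitted model as a working model, take the population maximizer of the evidence lower bound (ELBO) as the target, and use the bootstrap for confidence intervals (CIs) and two-sample tests. Like Westling and McCormick (2019), they prove their theorems for independent observations. For networks they suggest a weighted bootstrap, but do not analyze it.

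For misspecified blockmodels, the existing theory mainly gives consistency and risk bounds (Wolfe and Olhede, 2013; Choi and Wolfe, 2014; Choi, 2017; Gaucher and Klopp, 2021). Wang and Blei (2019) discuss a true blockmodel fitted with too few classes. Limit theorems and bootstraps under general graphons are available for explicit statistics, such as subgraph counts, dyadic empirical processes and degree distributions (Green and Shalizi, 2022; Davezies, D'Haultfœuille and Guyonvarch, 2021; Lunde and Lahiri, 2026). None of these results gives the distribution of a blockmodel estimator when the fitted classes cut through a continuous population.

The difficulty is that a fraction of order $d^{-1/2}$ of the vertices then lie within noise of a class boundary. This fraction is never negligible on the scale $n^{-1/2}$, even in a dense graph. The labels of these vertices depend on one another through the edges between them, and the variational equations for them may have many solutions.

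In this paper we show that the classification errors cancel down to order $1/d$, simultaneously for all solutions. This gives a central limit theorem and bootstrap validity when $d\gg\sqrt n$. We then show that the threshold cannot be lowered for this procedure, and that its exponent cannot be lowered for any procedure.

The limiting covariance contains integrals over class boundaries, as in Pollard's (1982) theorem for $k$-means. The $1/d$ term is analogous to the incidental parameter bias of grouped panel estimators (Bonhomme, Lamadon and Manresa, 2022). In those problems the units are classified separately once the parameters are given. To handle interacting labels we fix them in rounds of decreasing certainty. This construction borrows the ideas of decimation and of cavity fields from statistical physics (Mézard and Montanari, 2009).

**Outline.** Section 2 defines the estimator and its target, and Section 3 describes the bootstrap. Section 4 states the main results. Section 5 gives an example and treats the two-sample test. Section 6 discusses the scope of the results. The proofs are in the appendix.

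## 2 Variational inference for a working blockmodel

Let $U_1,\dots,U_n$ be unobserved IID positions with distribution $P$. The support $\mathcal U$ of $P$ is a compact subset of an open ball $\mathcal O\subset\mathbb R^q$. Given the positions, the edges are independent, with
$$A_{ij}=A_{ji}\sim\text{Bernoulli}\{\rho W(U_i,U_j)\},\qquad i<j. \tag{1}$$
Here $\rho=\rho_n$, and we put $d=n\rho$.

We fit a blockmodel with a fixed number $K\ge2$ of classes, proportions $\pi$ and connection probabilities $\rho B$. Write $\theta=(\pi,B)$, regarded as a vector. The factor $\rho$ is a normalization: estimates and CIs for $\pi$ and $\rho B$ do not require knowing it.

Let $\tau_i$ be the variational distribution of the label of vertex $i$. With vertex weights $w_i$, the ELBO is
$$\sum_{i<j}w_iw_j\sum_{a,b}\tau_{ia}\tau_{jb}\{A_{ij}\log(\rho B_{ab})+(1-A_{ij})\log(1-\rho B_{ab})\}+\sum_{i,a}w_i\tau_{ia}\log\frac{\pi_a}{\tau_{ia}}. \tag{2}$$
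The ordinary ELBO has $w_i\equiv1$. Define
$$L_{ab}=\log\frac{B_{ab}}{1-\rho B_{ab}},\qquad M_{ab}=\frac{\log(1-\rho B_{ab})}{\rho},$$
with $M=-B$ at $\rho=0$. A *stationary point* $(\hat\theta,\hat\tau)$ is a solution of the variational EM equations
$$\pi_a=\frac{\sum_iw_i\tau_{ia}}{\sum_iw_i},\qquad \rho B_{ab}=\frac{\sum_{i\ne j}w_iw_jA_{ij}\tau_{ia}\tau_{jb}}{\sum_{i\ne j}w_iw_j\tau_{ia}\tau_{jb}}, \tag{3}$$
$$\tau_i=\operatorname{softmax}\Big\{\log\pi+\sum_{j\ne i}w_j(A_{ij}L+\rho M)\tau_j\Big\}. \tag{4}$$

### 2.1 The population target

We represent a labeling by the vector of measures $\nu[\tau]=n^{-1}\sum_iw_i\tau_i\delta_{U_i}$. Its population counterparts form the set $\mathcal Z$ of vectors $zP$, where $z$ maps $\mathcal U$ to the probability simplex.

For $\nu=(\nu_1,\dots,\nu_K)$, let $\nu_a(1)$ be the mass of $\nu_a$, and put
$$\pi_a(\nu)=\frac{\nu_a(1)}{\sum_b\nu_b(1)},\qquad B_{ab}(\nu)=\frac{\iint W\,d\nu_a\,d\nu_b}{\nu_a(1)\nu_b(1)},\qquad h_\nu(u)=\int\{W(u,v)L+M\}\,d\nu(v). \tag{5}$$
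In $h_\nu$, the matrices $L$ and $M$ are evaluated at $B(\nu)$. Write $\theta(\nu)=(\pi(\nu),B(\nu))$. The population version of the profiled ELBO is $J(\theta(\nu))$, where
$$J(\theta)=\tfrac12\sum_{a,b}\pi_a\pi_b(B_{ab}L_{ab}+M_{ab})$$
and empty classes contribute zero. Maximizing it over $\mathcal Z$ gives the best $K$-block approximation of the graphon in Kullback–Leibler divergence.

For $x\in\mathbb R^K$, let $e(x)$ be the basis vector $e_a$ of the largest coordinate, with ties broken by index. Let $\gamma(x)$ be the gap between the two largest coordinates. The population version of (3)–(4) is the fixed point equation
$$\nu=\mathcal T_\rho(\nu):=e(h_\nu)P.$$
Our target will be $\theta_{ELBO}=\theta(\nu)$ for such a fixed point. It need not be the global maximizer.

## 3 Bootstrapping the variational estimator

Let $(\hat\theta,\hat\tau)$ be the unweighted fit. One bootstrap replicate is obtained as follows.

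1. Draw IID weights with mean 1 and variance 1, supported in a compact subset of $(0,\infty)$. For example, take $1/2$ with probability $4/5$ and $3$ with probability $1/5$.
2. Start from $\hat\tau$. Cycle through the vertices, alternating (3) with the update (4) of a single vertex.
3. Let $(\hat\theta^*,\hat\tau^*)$ be a limit point of this iteration.

The percentile CI for a contrast $g^T\theta_{ELBO}$, denoted $C_{n,\alpha}(g)$, runs from the $\alpha/2$ quantile to the $1-\alpha/2$ quantile of $g^T\hat\theta^*$ given $A$. Starting each replicate at the original fit follows Chen, Wang and Erosheva (2018) and Chen (2023).

## 4 Asymptotic distribution and bootstrap consistency

Let $\mathbb H$ be a Sobolev Hilbert space on $\mathcal O$ of order greater than $q/2+1$. We regard vectors of measures as elements of the dual of $\mathbb H^K$, with norm $\|\cdot\|$. In this norm $u\mapsto\delta_u$ is bounded and Lipschitz, and convergence of measures of bounded mass is weak convergence.

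**Assumptions.**

- **(A0)** $W$ is symmetric, positive and infinitely differentiable on $\bar{\mathcal O}^2$. Also $d\ge\log n$ and $\rho\to\rho_0\ge0$, where $\rho_0\max W<1$.
- **(A1)** $\nu_0$ is a fixed point of $\mathcal T_{\rho_0}$ with no empty class. Put $h_0=h_{\nu_0}$ and $\Gamma=\{u\in\mathcal U:\gamma(h_0(u))=0\}$. On a neighborhood of $\Gamma$ in $\mathbb R^q$, $P$ has a Lipschitz density $p$. At each $u\in\Gamma$, the gradients of the maximal coordinates of $h_0$ are affinely independent.
- **(A2)** The number 1 is not an eigenvalue of the derivative $D\mathcal T_{\rho_0}(\nu_0)$.

(A0) covers dense and sparse graphs and places no restriction on the rank of $W$. (A1) says that classes meet transversally. It leaves $P$ arbitrary away from their boundaries. (A2) plays the role of a nonsingular Hessian.

The derivative in (A2) is explicit. For $h$ near $h_0$, let $\omega^h_{ab}$ be surface measure on $\{u\in\mathcal U:h_a=h_b>\max_{c\ne a,b}h_c\}$, weighted by $p/\|\nabla h_a-\nabla h_b\|_2$. Put
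$$\mathcal D_h\dot h=\sum_{a<b}(e_a-e_b)(\dot h_a-\dot h_b)\,\omega^h_{ab}. \tag{6}$$
Lemma 1 in the appendix shows that $\mathcal T$ has a Lipschitz derivative in $(\nu,\rho)$, and that $D\mathcal T(\nu)=\mathcal D_{h_\nu}\circ Dh_\nu$.

This operator is compact, because it factors through the embedding $C^2\subset C^0$. Hence (A2) makes $I-D\mathcal T_{\rho_0}(\nu_0)$ invertible. By the implicit function theorem, $\mathcal T_{\rho_n}$ has a unique fixed point $\nu_n$ near $\nu_0$ for large $n$. Define
$$\theta_{ELBO}=\theta(\nu_n),\qquad G=D\theta(\nu_0)\{I-D\mathcal T_{\rho_0}(\nu_0)\}^{-1},$$
$$\varphi(u)=G\{e(h_0(u))\delta_u-\nu_0\},\qquad\Sigma=\operatorname{Var}\varphi(U_1).$$
The target depends on $n$ only through $\rho$. The function $\varphi$ is bounded and has mean zero.

From now on, the weights are IID, independent of the graph and positions, have mean 1, and lie in a compact subset of $(0,\infty)$. This covers both $w_i\equiv1$ and the bootstrap. A sequence of stationary points is *consistent* if $\|\nu[\hat\tau]-\nu_0\|\to0$ in probability. The following proposition gives two sources of such sequences.

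**Proposition 1.** *Assume (A0–1), and consider $J(\theta(\nu))$ on $\mathcal Z$ at $\rho=\rho_0$.*

*(a) If $\nu_0$ is its unique maximizer up to relabeling, then the global maximizer of (2), suitably relabeled, is a consistent stationary point.*

*(b) If $\nu_0$ is a strict local maximizer and the unweighted fit is consistent, then the replicate of Section 3 is a consistent stationary point.*

### 4.1 Rate of convergence and normality

**Theorem 1.** *Assume (A0–2). Every consistent sequence of stationary points satisfies*
$$\hat\theta-\theta_{ELBO}=O_P(n^{-1/2}+d^{-1}).$$
*If $d/\sqrt n\to\infty$, then*
$$\hat\theta-\theta_{ELBO}=\frac1n\sum_{i=1}^nw_i\varphi(U_i)+o_P(n^{-1/2}). \tag{7}$$
*In particular, the unweighted estimator then satisfies $\sqrt n(\hat\theta-\theta_{ELBO})\to N(0,\Sigma)$ in distribution.*

The theorem does not assume that (4) has a unique solution. It shows that, above the threshold, all consistent solutions give the same estimate up to $o_P(n^{-1/2})$.

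In the remaining statements, both the original fit and the bootstrap replicate are assumed to be consistent stationary points.

**Theorem 2.** *Assume (A0–2) and $d/\sqrt n\to\infty$. For every $g$ with $g^T\Sigma g>0$,*
$$\sup_t\Big|\mathbb P\{\sqrt n\,g^T(\hat\theta^*-\hat\theta)\le t\mid A\}-\mathbb P\{\sqrt n\,g^T(\hat\theta-\theta_{ELBO})\le t\}\Big|\overset{P}{\to}0,$$
*and $\mathbb P\{g^T\theta_{ELBO}\in C_{n,\alpha}(g)\}\to1-\alpha$.*

Thus the bootstrap recovers $\Sigma$ without estimating the graphon, the latent dimension or the boundary measures.

*Remark 1 (Model-based intervals).* Under a true blockmodel, $B$ is estimated at the rate $(nd)^{-1/2}$ (Bickel et al., 2013). In the setting of (7), an interval of that length around $\hat B_{ab}$ has coverage tending to zero whenever the corresponding diagonal entry of $\Sigma$ is positive.

### 4.2 The threshold is sharp

Say that *the classes touch* if $\omega^{h_0}_{ab}\ne0$ for some $a\ne b$. Let $g_0$ be the gradient of $J$ at $\theta(\nu_0)$, and let $L^0$ be the value of $L$ there, both at $\rho=\rho_0$. Put $\sigma^2=g_0^T\Sigma g_0$ and
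$$\kappa=\frac12\sum_{a<b}\sum_c(L^0_{ac}-L^0_{bc})^2\iint W(u,v)\,d\nu_{0,c}(v)\,d\omega_{ab}^{h_0}(u).$$

**Theorem 3.** *Assume (A0–2), that the classes touch, and that $d=O(\sqrt n)$. Then $\kappa>0$ and $\sigma>0$, and every consistent sequence of stationary points satisfies*
$$g_0^T(\hat\theta-\theta_{ELBO})=\frac1n\sum_{i=1}^nw_i\,g_0^T\varphi(U_i)+\frac{\kappa\,\mathbb Ew_1^2}{d}+o_P(d^{-1}). \tag{8}$$
*If $d/\sqrt n\to d_*\in[0,\infty)$, the coverage of $C_{n,\alpha}(g_0)$ tends to*
$$\Phi\Big(z_{1-\alpha/2}-\frac{2\kappa}{\sigma d_*}\Big)-\Phi\Big(-z_{1-\alpha/2}-\frac{2\kappa}{\sigma d_*}\Big)<1-\alpha.$$
*Here $\Phi$ and $z_{1-\alpha/2}$ are the standard normal distribution function and quantile, and the limit is zero when $d_*=0$.*

If $d/\sqrt n$ does not diverge, Theorem 3 applies along a subsequence. So the degree condition in Theorems 1 and 2 is necessary for *every* population that satisfies the assumptions and whose classes touch.

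The bias is a form of overfitting. A vertex near a boundary joins the class favored by its own edge noise, and the same edges are then used to estimate $B$. Bootstrap weights double the variance of this noise, which explains the factor 2.

### 4.3 A lower bound for all estimators

**Theorem 4.** *Assume (A0–2) and that the classes touch. Fix $\epsilon>0$. There are distributions $P_n'$ with support $\mathcal U$ and a constant $c>0$ with the following properties for large $n$.*

1. *$P_n'-P$ has a 1-Lipschitz density that tends to zero uniformly.*
2. *The total variation distance between the laws of $A$ under $(P,W,\rho)$ and $(P_n',W,\rho)$ tends to zero.*
3. *The map $\mathcal T_\rho$ built from $P'_n$ has a unique fixed point $\nu_n'$ near $\nu_0$, and $|\theta(\nu'_n)-\theta_{ELBO}|\ge c\,n^{-\epsilon}/d$.*

A confidence set with asymptotic coverage $1-\alpha$ under both populations must contain both targets with probability at least $1-2\alpha-o(1)$. Hence, when $d\le n^{b}$ for some $b<1/2$, no method gives estimates or CIs of precision $n^{-1/2}$ uniformly over a Lipschitz neighborhood of $P$. This holds even if $W$ and $\rho$ are known.

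## 5 An example and the two-sample test

### 5.1 A network with degree heterogeneity only

Let $P$ be uniform on $[1,2]$, and take $W(u,v)=uv$, $\rho_0=0$ and $K=2$. If the class means are $m_1<m_2$, then $B_{ab}=m_am_b$, and $h_{\nu,2}(u)-h_{\nu,1}(u)$ is a positive multiple of $u\log(m_2/m_1)-(m_2-m_1)$. Thus $\mathcal T_0$ produces a threshold partition, and it acts on thresholds by
$$t\mapsto\Big(2\log\frac{t+2}{t+1}\Big)^{-1}.$$
The derivative of this map lies in $(0,3/4]$ on $[1,2]$, and its unique fixed point is $t_0\approx1.472$. The derivative at $t_0$ is the only nonzero eigenvalue of $D\mathcal T_0(\nu_0)$. So (A1) and (A2) hold, and the classes touch.

On $\mathcal Z$, $J$ is an increasing affine function of $\sum_a\pi_am_a\log m_a$. A maximizer has $m_1\ne m_2$ by Jensen's inequality, and it is a fixed point by the first-order condition. So both parts of Proposition 1 apply. Finally,
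$$\kappa=\tfrac12t_0\log(m_2/m_1)=\tfrac14 .$$

### 5.2 Two-sample test

Consider independent networks with $n$ and $2n$ vertices and the same $(P,W,\rho)$. Suppose both fits are consistent for $\nu_0$. For network $l$, let $\hat s_l$ be the bootstrap interquartile range of $g^T\hat\theta_l^*$ divided by that of the standard normal distribution. Put
$$T_n(g)=\frac{g^T(\hat\theta_1-\hat\theta_2)}{(\hat s_1^2+\hat s_2^2)^{1/2}}.$$

**Corollary 1.** *Assume (A0–2). If $d/\sqrt n\to\infty$ and $g^T\Sigma g>0$, then $T_n(g)\to N(0,1)$ in distribution. If $d/\sqrt n\to0$ and the classes touch, then $T_n(g_0)\to\infty$ in probability.*

The first claim follows from Theorems 1 and 2. For the second, (8) shows that the numerator is $\kappa/(2d)+o_P(1/d)$ and that both standard errors are $o_P(1/d)$.

For independent observations, Chen, Wang and Erosheva (2018) justify the test by noting that equal distributions have equal variational targets. The targets are equal here too. The test fails because the two estimators have different biases.

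## 6 Discussion

**Refitting the labels.** The operator $D\mathcal T$ describes how the class boundaries respond to a change in the fit. A variance calculation that treats the labels as fixed omits the factor $(I-D\mathcal T)^{-1}$ in $\varphi$. This is why the labels are updated in every replicate.

**Below the threshold.** Theorem 1 gives the rate for all contrasts, but Theorem 3 identifies the bias only for $g_0$. For that contrast, (8) shows that subtracting the bootstrap median of $g_0^T(\hat\theta^*-\hat\theta)$ removes the leading bias. We have not determined the limit law of other contrasts when $d=O(\sqrt n)$. Theorem 4 limits what any correction can achieve without more smoothness of $p$.

**Scope.** We keep $K$ fixed and use bounded weights, so multinomial resampling of vertices is not covered. We also do not address how to compute a consistent initial fit.

## Appendix: Proofs

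Write $X_{ij}=A_{ij}-\rho W(U_i,U_j)$ for $i\neq j$, and $X_{ii}=0$. For finite vectors and matrices, $|\cdot|$ is the sum of the absolute entries. Constants $c,C$ do not depend on $n$, and $n$ is large. Note that $d\le Cn$.

We use three standard facts.

First, the centered adjacency matrix of a graph with independent edges of probability at most $\Delta/n$, where $\Delta\ge c\log n$, has operator norm at most $C\sqrt\Delta$ with probability at least $1-1/n$ (Lei and Rinaldo, 2015, Theorem 5.2). Together with Chernoff's bound, this gives, with probability tending to one,
$$\|X\|_{op}\le C\sqrt d,\qquad\max_i\sum_j|X_{ij}|\le Cd. \tag{9}$$

Second, let $S$ be a sum of independent, centered, uniformly bounded variables, with variance $s^2$. Its quantile coupling with a standard normal $\zeta$ satisfies
$$|S-s\zeta|\le C(1+\zeta^2). \tag{10}$$
For large $s$ and $|\zeta|\le cs$, this is the usual consequence (Mason and Zhou, 2012) of Cramér's estimate
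$$\mathbb P(\pm S>xs)=\{1-\Phi(x)\}\exp\{O((1+x^3)/s)\},\qquad 0\le x\le cs.$$
See Fan, Grama and Liu (2012, Theorem 3) for non-identical summands. In the remaining cases, Bernstein's inequality gives $|S|\le C\{s(1+|\zeta|)+1+\zeta^2\}$, which suffices.

Third, if $\tau=\operatorname{softmax}(f)$, then the Gibbs variational principle gives, for any basis vectors $y,y'$ and any $s\ge0$,
$$f^T(y'-\tau)\le-\sum_a\tau_a\log\tau_a\le\tfrac s2|\tau-y|+Ke^{-s}. \tag{11}$$

### A.1 Three lemmas

**Lemma 1.** *There is $c_0>0$ such that the following hold whenever $\|h-h_0\|_{C^2}\le2c_0$ and $\|\dot h\|_{C^2}\le c_0$.*

*(i) $P\{|\gamma(h)-s|\le t\}\le Ct$ for $0\le s\le c_0$ and $t>0$.*

*(ii) The measures $\omega^h_{ab}$ have bounded mass. For every $\mathbb R^K$-valued $\psi$ whose supremum norm and Lipschitz constant are at most 1,*
$$\Big|\int\psi^Td\{e(h+\dot h)P-e(h)P-\mathcal D_h\dot h\}\Big|\le C\|\dot h\|_{C^2}^2.$$

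*Proof.* Cover $\Gamma$ by finitely many small balls centered in $\Gamma$, and use a smooth partition of unity. On the rest of $\mathcal U$, $\gamma(h_0)$ is bounded below. That part contributes nothing if $c_0$ is small and $t\le c_0$, and (i) is trivial for $t>c_0$.

In one ball, let $\mathcal I$ be the set of coordinates of $h_0$ that are maximal at the center. The other coordinates are lower by a fixed amount. Fix $b\in\mathcal I$. By (A1), the functions $h_a-h_b$, $a\in\mathcal I\setminus\{b\}$, can be completed by linear functions to a $C^2$ coordinate system, uniformly in $h$. In these coordinates $P$ has a bounded Lipschitz density. The event in (i) confines some $h_a-h_b$ to an interval of length $2t$, which proves (i).

Put $\epsilon=\|\dot h\|_{C^2}$. The set where three coordinates in $\mathcal I$ are within $C\epsilon$ of each other has probability $O(\epsilon^2)$. Almost everywhere off this set, $e(h+\dot h)-e(h)$ is the sum over $a<b$ in $\mathcal I$ of
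$$(e_a-e_b)\big[1\{h_a-h_b+\dot h_a-\dot h_b>0\}-1\{h_a-h_b>0\}\big]\,1\{h_c<h_b\text{ for all }c\in\mathcal I\setminus\{a,b\}\}.$$
Take $t=h_a-h_b$ as the first coordinate and call the others $y$. The last indicator depends only on $y$. For fixed $y$, the function $t+\dot h_a-\dot h_b$ is increasing in $t$ and vanishes at $t=-(\dot h_a-\dot h_b)(0,y)+O(\epsilon^2)$. Integrating a Lipschitz function against the bracket therefore gives its value at $(0,y)$ times $(\dot h_a-\dot h_b)(0,y)$, plus $O(\epsilon^2)$. Integration over $y$ and the coarea formula give (ii). ∎

By (ii), the map $h\mapsto e(h)P$ is differentiable with a uniformly quadratic remainder, so its derivative is Lipschitz. The map $(\nu,\rho)\mapsto(\theta(\nu),h_\nu)$ is smooth by (A0). This proves the regularity of $\mathcal T$ used in Section 4.

The next lemma concerns one new vertex attached to vertices with fixed labels. Fix $h$ and $L$ with
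$$\|h-h_0\|_{C^2}\le c_0,\qquad|L-L^0|\le1. \tag{12}$$
Fix at most $n$ positions $v_j$, weights $w_j$ and labels $y_j\in\{0,e_1,\dots,e_K\}$. Draw $U\sim P$, and then independent $A_j\sim\text{Bernoulli}\{\rho W(U,v_j)\}$. Put
$$F=d\,h(U)+\sum_j\{A_j-\rho W(U,v_j)\}w_jLy_j.$$
With an independent $V$ uniform on $[0,1]$, define $\chi_s(F)=e(F)\,1\{\gamma(F)>s+V\}$.

**Lemma 2.** *Uniformly in these choices and in $0\le s\le c_0d$:*

*(i) $\mathbb P\{|\gamma(F)-s|\le t\}\le Ct/d$ for $t\ge1$.*

*(ii) $\|\mathbb E[\{e(F)-e(h(U))\}\delta_U]\|\le C/d$.*

*(iii) If $F'$ is built from labels $y'$ and the same random variables, then*
$$\mathbb P\{\chi_s(F)\ne\chi_s(F')\}\le C\,\#\{j:y_j\ne y_j'\}/n.$$

*Proof.* Given $U$, the sums $\sum_{j:y_j=e_c}w_j\{A_j-\rho W(U,v_j)\}$ are independent across classes $c$. Their variances are $d\,s_c(U)^2$, where
$$s_c(u)^2=\frac1n\sum_{j:y_j=e_c}w_j^2W(u,v_j)\{1-\rho W(u,v_j)\}.$$
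Each $s_c$ is a bounded constant times the square root of an average of smooth functions that are bounded below. Thus $\|s_c\|_{C^2}\le C$. By (10), there is a coupling with $\zeta\sim N(0,I_K)$, independent of $U$, such that
$$F/d=(h+\dot h_\zeta)(U)+O\{(1+|\zeta|^2)/d\},\qquad\dot h_\zeta=d^{-1/2}\sum_c\zeta_cs_cLe_c. \tag{13}$$
We have $\|\dot h_\zeta\|_{C^2}\le C|\zeta|/\sqrt d$. This is at most $c_0$ outside a symmetric set of $\zeta$ of probability $Ce^{-cd}$.

Conditioning on $\zeta$ and using Lemma 1(i) proves (i). It also shows that $e(F)=e((h+\dot h_\zeta)(U))$ except with probability $C/d$. Now apply Lemma 1(ii). The linear term has mean zero by symmetry, and the remainder has mean $O(1/d)$. This proves (ii).

For (iii), it suffices to change a single label $y_j$. Let $F^\circ$ be $F$ without its $j$th term. If $\chi_s(F)\ne\chi_s(F')$, then $\gamma$ equals $s+V$ somewhere on the segment from $F$ to $F'$. When $A_j=1$, this forces $|\gamma(F^\circ)-s|\le C$. When $A_j=0$, it forces $|\gamma(F^\circ)-s-V|\le C\rho$. Since $\mathbb P(A_j=1\mid U,F^\circ)\le C\rho$ and $V$ is uniform, (i) bounds the probability of each case by $C\rho/d=C/n$. ∎

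**Lemma 3.** *Let $X'$ be the centered adjacency matrix of a graph on $N$ vertices with independent edges of probability at most $\Delta/N$. Suppose $C_1\sqrt\Delta\le\mu\le\Delta$, where $C_1$ is a large absolute constant. With probability at least $1-Ce^{-c\mu^2/\Delta}$,*
$$|x^TX'x'|\le\mu(|x|+|x'|)\qquad\text{for all }x,x'\in[-1,1]^N.$$

*Proof.* On each orthant, $\pm x^TX'x'-\mu(|x|+|x'|)$ is affine in each coordinate. So we may take $x,x'\in\{0,\pm1\}^N$. There are at most $(4eN/s)^s$ such pairs with $|x|+|x'|=s$, for $1\le s\le 2N$.

For each pair, $x^TX'x'$ is a sum of independent centered terms bounded by 2, with variance at most $s^2\Delta/N$. By Bennett's inequality and concavity of the logarithm,
$$\mathbb P(|x^TX'x'|>\mu s)\le2\exp\Big\{-\frac{\mu s}4\log\Big(1+\frac{2\mu N}{\Delta s}\Big)\Big\}\le2\exp\Big\{-\frac{\mu^2s}{4\Delta}\log\Big(1+\frac{2N}s\Big)\Big\}.$$
Since $\log(4eN/s)\le C\log(1+2N/s)$, a union bound completes the proof. ∎

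### A.2 Cancellation of the classification errors

For deterministic $(h,L)$ satisfying (12), put
$$f_i(\tau)=d\,h(U_i)+\sum_jX_{ij}w_jL\tau_j.$$
Call $\tau$ *$\lambda$-stable* for $(h,L)$ if $\tau_i=\operatorname{softmax}\{f_i(\tau)+\varepsilon_i\}$ with $|\varepsilon_i|\le\lambda$ for every $i$. Write $z^h_i=e(h(U_i))$.

**Proposition 2.** *There are constants $\lambda_0,c_1,C$, uniform over (12), with the following property. Let $\lambda_0\le\lambda\le c_1d$, and put*
$$t=\frac{\lambda}{d},\qquad\beta=\frac1{\lambda^2}+\frac{d^{1/10}(d^{-1/3}+t)}{nt^2}.$$
*With probability at least $1-C\beta$, every $\lambda$-stable $\tau$ satisfies $\|\nu[\tau]-\nu[z^h]\|\le Ct$.*

*Proof.* We construct a reference labeling $y$, show that $\nu[y]$ is close to $\nu[z^h]$, and then show that every stable $\tau$ is close to $y$. Constants are chosen in this order: a small $\epsilon$, a large $R$, and a large $\lambda_0$.

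**Part 1: The reference labeling.** Let $m\ge1$ be the least integer with $8\lambda R^{m-1}\ge d^{2/3}$. Put $\eta_k=8\lambda R^{m-k}$ for $1\le k\le m+1$. Then
$$d^{2/3}\le\eta_1\le Rd^{2/3}+8\lambda,\qquad m\le2+\log d/\log R.$$
For small $c_1$ we have $2\eta_1\le c_0d$.

Give each vertex its own independent uniform variable $V_i$, to be used in $\chi_s$. Start from $y^0=0$, where the label 0 means undecided. In round $k=1,\dots,m$, compute $F_i^k=f_i(y^{k-1})$. Each undecided vertex receives $y_i^k=\chi_{\eta_k}(F_i^k)$, and decided vertices keep their labels. Put $y=y^m$ and
$$S_k=\{i:y_i^k=0\},\qquad T_k=S_{k-1}\setminus S_k,\qquad N_k=\{i\in S_{k-1}:\chi_{2\eta_k}(F_i^k)=0\}.$$
Note that $S_k\subset N_k$. The *record* of vertex $i$ is the sequence $(y_i^k,1\{i\in N_k\})_{k\le m}$.

A superscript $-i$ denotes the same construction with vertex $i$ deleted and all constants unchanged. Let $\mathcal G_i$ be generated by the variables that do not involve $i$. Define the cavity fields $H_i^k=f_i(y^{k-1,-i})$.

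An undecided vertex has no effect on the others. Therefore $F_i^k=H_i^k$ whenever $i\in S_{k-1}$. It follows that the record of $i$ through round $k$ is a fixed function of $\chi_{\eta_l}(H_i^l)$ and $\chi_{2\eta_l}(H_i^l)$, $l\le k$. In particular, it does not depend on $w_i$. Given $\mathcal G_i$, Lemma 2 applies to each $H_i^k$.

**Part 2: Deleting one vertex changes few records.** Compare the runs on a vertex set $I$ and on $I\setminus\{i\}$. Consider the expected number of other vertices whose records through round $k$ differ, given $(U_i,w_i,V_i)$. Let $a_k$ be its supremum over $I$, $i$ and the conditioning values. Then $a_0=0$.

The two records of a vertex $j$ are determined by cavity fields built from the runs on $I\setminus\{j\}$ and $I\setminus\{i,j\}$. After round $l$, those runs differ in at most $1+a_l$ labels on average. Applying Lemma 2(iii) and summing over $j$ gives
$$a_k\le C\sum_{l<k}(1+a_l),$$
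with $C$ independent of $R$. Hence $1+a_m\le(C+1)^m$.

Let $D_i$ be one plus the number of other records changed by deleting $i$ from the full graph. For $R$ large, we have shown that
$$\mathbb E(D_i\mid U_i)\le Cd^{1/10}. \tag{14}$$

**Part 3: Few vertices remain undecided.** Let $I_i=1\{\gamma(d\,h(U_i))\le2\eta_1+1\}$. By Lemma 1, $\mathbb EI_i\le C(d^{-1/3}+t)$. If $I_i=0$, then $i$ belongs to no $N_k$ and $y_i=z_i^h$.

By Lemma 2(i), $\mathbb P(i\in N_k\mid\mathcal G_i)\le\mu_k:=C_2\eta_k/d$, where $C_2\ge1$ does not depend on $R$. Put $Z=(|N_k|-n\mu_k)_+$ and $Z^{-i}=(|N_k^{-i}|-n\mu_k)_+$. The variable $Z^{-i}$ is nonnegative and $\mathcal G_i$-measurable, and $|Z-Z^{-i}|\le D_i$. Therefore
$$\mathbb EZ^2=\sum_i\mathbb E\big[(1\{i\in N_k\}-\mu_k)Z\big]\le\sum_i\mathbb E\big[(I_i+\mu_k)D_i\big]\le Cn\,d^{1/10}(d^{-1/3}+t).$$
The $\mu_k$ form a geometric sequence with $\mu_m\ge t$. By Markov's inequality, the event
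$$\Omega=\{|N_k|\le2n\mu_k\text{ for all }k\le m\}$$
has probability at least $1-C\beta$.

For large $\lambda_0$, even the weaker bounds $|N_k|\le3n\mu_k$ imply
$$\rho|S_{k-1}|\le\eta_k^{3/2},\qquad1\le k\le m. \tag{15}$$
Indeed, the left side equals $d$ when $k=1$, and it is at most $3C_2R\eta_k$ when $k\ge2$.

**Part 4: The errors of the reference labeling cancel.** Put $Y_i=w_i(y_i-z_i^h)\delta_{U_i}$ and $Y=\sum_iY_i$. We first show that
$$\|\mathbb E(Y_i\mid\mathcal G_i)\|\le C_3t\quad\text{whenever }|N_k^{-i}|\le3n\mu_k\text{ for all }k. \tag{16}$$
By Lemma 2(ii), it suffices to bound the conditional probability that $y_i\ne e(H_i^m)$ by $Ct$.

The event $y_i=0$ has conditional probability at most $\mu_m\le Ct$. Otherwise, a disagreement requires $\eta_k<\gamma(H_i^k)\le2|H_i^m-H_i^k|$ for some $k<m$. The difference $H_i^m-H_i^k$ uses only edges from $i$ to $S_{k-1}^{-i}$, so it is independent of $H_i^k$ given $U_i$ and $\mathcal G_i$. By (15) for the deleted run and Bernstein's inequality,
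$$\mathbb P(2|H_i^m-H_i^k|\ge x\mid U_i,\mathcal G_i)\le Ce^{-c\sqrt x},\qquad x\ge\eta_k.$$
Lemma 2(i) gives $\mathbb P\{\gamma(H_i^k)\le x\mid\mathcal G_i\}\le Cx/d$ for $x\ge1$. So round $k$ contributes at most $Cd^{-1}e^{-c\sqrt{\eta_k}}$. Summing over $k$ proves (16).

Define the random vector
$$\Psi=\Big(1-\max_k\frac{(|N_k|-2n\mu_k)_+}{nt}\Big)_+\ \min\Big\{1,\Big(\frac{\|Y\|}{nt}-C_3\Big)_+\Big\}\ \frac Y{\|Y\|},$$
with $\Psi=0$ when $Y=0$. Define $\Psi^{-i}$ by the same formula from the deleted run. Then $\|\Psi-\Psi^{-i}\|\le CD_i/(nt)$.

The vector $\Psi^{-i}$ is $\mathcal G_i$-measurable and vanishes unless the condition in (16) holds. Hence $\mathbb E[\langle Y_i,\Psi^{-i}\rangle-C_3t\|\Psi^{-i}\|]\le0$. Consequently,
$$\mathbb E\big[\|\Psi\|(\|Y\|-C_3nt)\big]=\sum_i\mathbb E\big[\langle Y_i,\Psi\rangle-C_3t\|\Psi\|\big]\le\frac C{nt}\sum_i\mathbb E\big[(I_i+t)D_i\big]\le C\beta nt.$$
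The integrand on the left is nonnegative. It is at least $nt$ on $\Omega\cap\{\|Y\|\ge(C_3+1)nt\}$. Thus, with probability at least $1-C\beta$,
$$\|\nu[y]-\nu[z^h]\|\le Ct. \tag{17}$$

**Part 5: Later rounds have little effect on earlier decisions.** Reveal all $(U_i,w_i,V_i)$ first, and reveal the edges of a vertex after it is decided. Let $\mathcal F_k$ be the information available at the start of round $k$. Then $y^k$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, the edges inside $S_{k-1}$ are independent with their original laws.

For $i\in T_k$, put
$$\vartheta_i=\Big|\sum_{j\in S_{k-1}}X_{ij}w_jy_j\Big|+1\{k<m\}\sum_{j\in S_{k+1}}|X_{ij}|.$$
We claim that
$$\mathbb E\big[(\vartheta_i-\epsilon\eta_k)_+1_\Omega\mid\mathcal F_k\big]\le Ce^{-c\sqrt{\eta_k}}. \tag{18}$$
For $k=m$, this follows from (15) and Bernstein's inequality.

For $k<m$, condition also on the edges in $S_{k-1}$ that do not touch $i$. For $j\in S_k$, the vector $\tilde F_j=F_j^{k+1}-X_{ij}w_iLy_i$ is then known, and $|\tilde F_j-F_j^{k+1}|\le C$. Let
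$$\tilde N=\{j\in S_k:\gamma(\tilde F_j)\le\tfrac32\eta_{k+1}\}.$$
For large $\lambda_0$, we have $S_{k+1}\subset\tilde N\subset N_{k+1}$, and $y_j=e(\tilde F_j)$ for $j\in S_k\setminus\tilde N$. Therefore
$$\vartheta_i\le\Big|\sum_{j\in S_{k-1}\setminus\tilde N}X_{ij}w_jy_j\Big|+C\sum_{j\in\tilde N}|X_{ij}|,$$
and all sets and labels on the right are known under the conditioning.

The event $\Omega$ implies the known event that $\rho|S_{k-1}|\le\eta_k^{3/2}$ and $\rho|\tilde N|\le2C_2\eta_k/R$. On that event both sums have variance at most $C\eta_k^{3/2}$. The first sum is centered, and the second term has mean at most $C\eta_k/R\le\epsilon\eta_k/2$ for large $R$. Bernstein's inequality proves (18).

Let $\Xi=\sum_{k\le m}\sum_{i\in T_k}(\vartheta_i-\epsilon\eta_k)_+$. By (15) and (18), $\mathbb E(\Xi1_\Omega)\le Cn/d$. Also apply Lemma 3 to $S_{k-1}$ given $\mathcal F_k$, with $\Delta=C\eta_k^{3/2}$ and $\mu=\epsilon\eta_{k+1}$. Since $\sum_ke^{-c\sqrt{\eta_k}}\le C\lambda^{-2}$, the following bounds hold on $\Omega$, outside an event of probability $C\lambda^{-2}$:
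$$\Xi\le n\lambda^2/d,\qquad|x^TXx'|\le\epsilon\eta_{k+1}(|x|+|x'|). \tag{19}$$
The second bound holds for every $k\le m$ and all $x,x'\in[-1,1]^n$ supported on $S_{k-1}$.

**Part 6: Every stable labeling is close to the reference.** Work on $\Omega$ and assume (19). Let $\tau$ be $\lambda$-stable. Put $x_i=w_i(\tau_i-y_i)$ and $T_{m+1}=S_m$.

For $i\in T_k$ with $k\le m$, we have $(F_i^k)^T(y_i-\tau_i)\ge\eta_k|y_i-\tau_i|/2$. Apply (11) with $s=\eta_k/4$, and use $\lambda\le\eta_k/8$. This gives
$$\frac{\eta_k}4|x_i|\le x_i^TL\sum_{j\in S_{k-1}}X_{ij}w_jy_j+\sum_jX_{ij}\,x_i^TLx_j+Ce^{-\eta_k/4}.$$
Sum over all decided vertices, and write $Q=\sum_{k\le m}\eta_k\sum_{i\in T_k}|x_i|$. The first terms contribute at most $C\sum_{i\notin S_m}|x_i|\vartheta_i\le C\epsilon Q+C\Xi$. The last terms contribute at most $Cn/d$, by (15).

Split the middle terms into blocks $T_k\times T_l$.

- If $|k-l|\ge2$, charge each pair to its endpoint in the earlier round. These blocks contribute at most $C\sum_{i\notin S_m}|x_i|\vartheta_i$.
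- If $|k-l|\le1$, apply (19) coordinatewise on $S_{\min(k,l)-1}$. These blocks contribute at most $C\epsilon Q+C\lambda|S_m|$.

Since $|S_m|\le Cn\lambda/d$, we obtain $Q/4\le C\epsilon Q+C'n\lambda^2/d$, where $C$ depends on neither $\epsilon$ nor $R$. Choose $\epsilon$ small. Then
$$\sum_i|x_i|\le Q/(8\lambda)+C|S_m|\le Cnt.$$
Together with (17), this proves the proposition. ∎

### A.3 Proof of Theorem 1

Work on the event (9). Let $h_n$ and $L_n$ correspond to $\nu_n$. Put
$$\hat\nu=\nu[\hat\tau],\quad z_i=e(h_n(U_i)),\quad\gamma_i=\gamma(h_n(U_i)),\quad x_i=w_i(\hat\tau_i-z_i),\quad\xi_i=\sum_jX_{ij}w_jz_j,$$
$$\mathcal N(\tau)=\frac1{nd}\sum_{i,j}w_iw_jX_{ij}\tau_i\tau_j^T,\qquad r=\|\hat\nu-\nu_n\|+|\mathcal N(\hat\tau)|+\frac1n.$$
By (9), $\sup_\tau|\mathcal N(\tau)|\le C/\sqrt d$. Consistency therefore gives $r=o_P(1)$.

Equation (3) yields
$$\hat\pi=\pi(\hat\nu),\qquad\hat B_{ab}=B_{ab}(\hat\nu)+\frac{\mathcal N_{ab}(\hat\tau)}{\hat\nu_a(1)\hat\nu_b(1)}+O(1/n). \tag{20}$$
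Let $\hat L,\hat M$ correspond to $\hat B$, and let $\hat h(u)=\int\{W(u,v)\hat L+\hat M\}\,d\hat\nu(v)$. Equation (4) says that $\hat\tau$ is $C$-stable for $(\hat h,\hat L)$. Moreover,
$$\|\hat h-h_{\hat\nu}\|_{C^2}\le C\{|\mathcal N(\hat\tau)|+1/n\},\qquad\|\hat h-h_n\|_{C^2}+|\hat L-L_n|\le Cr. \tag{21}$$

**Part 1: The noise in the block averages.** Put $b_i=|\xi_i|+\sqrt d+dr$. Apply (11) with $y'=z_i$ and $s=0$, multiply by $w_i$, and sum. Bounding the quadratic term in $x$ by (9) gives
$$d\sum_i\gamma_i|x_i|\le C\sum_ib_i|x_i|+Cn.$$
Since the $x_i$ are bounded, it follows that $\sum_ib_i|x_i|\le C\sum_i(Cb_i-d\gamma_i)_++Cn$.

We have $\mathbb E(|\xi_i|^4\mid U_i)\le Cd^2$. By Lemma 1(i),
$$\mathbb E\{C(|\xi_i|+\sqrt d)-d\gamma_i/2\}_+\le C\sqrt d\ \mathbb E(1+\sqrt d\gamma_i)^{-3}\le C.$$
By Lemma 1(i) and the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\sum_i(Cdr-d\gamma_i/2)_+\le Cndr\{r+O_P(n^{-1/2})\}.$$
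Combining these bounds and using $d\le Cn$, we get
$$\sum_ib_i|x_i|+d\sum_i\gamma_i|x_i|=O_P\{n(1+dr^2)\}. \tag{22}$$
Now $|\mathcal N(\hat\tau)-\mathcal N(z)|\le C\sum_ib_i|x_i|/(nd)$, and a variance calculation gives $\mathcal N(z)=O_P((nd)^{-1/2})$. Hence
$$\mathcal N(\hat\tau)=O_P(d^{-1}+r^2). \tag{23}$$

**Part 2: An approximate fixed point equation.** Let $\mathbb Z_n=\nu[z]-\nu_n$, which is $O_P(n^{-1/2})$. Fix a small $\epsilon>0$ and then a large $\Lambda$. Consider the radii $r_j=2^j(n^{-1/2}+\Lambda/d)$, $j\ge0$, that lie below a small constant.

Let $j$ be the least index with $r\le r_j$. It exists with probability tending to one. By (21), $(\hat h-h_n,\hat L-L_n)/r_j$ lies in a fixed ball of $C^2\times\mathbb R^{K\times K}$. By the Arzelà–Ascoli theorem, this ball contains a finite $\epsilon$-net for the supremum norm, which does not depend on $n$ or $j$.

Thus $(\hat h,\hat L)$ is within $\epsilon r_j$ of one of a bounded number of deterministic pairs $(h,L)$, each satisfying (12). By the second bound in (9), $\hat\tau$ is $\lambda$-stable for that pair with $\lambda=C\epsilon dr_j$. We have $\lambda\ge\lambda_0$ when $\Lambda$ is large.

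Proposition 2, Chebyshev's inequality and Lemma 1(i) give, respectively,
$$\|\hat\nu-\nu[z^h]\|\le C\epsilon r_j,\qquad\|\nu[z^h]-e(h)P-\mathbb Z_n\|\le\epsilon r_j,\qquad\|e(h)P-e(\hat h)P\|\le C\epsilon r_j.$$
The middle bound uses the fact that $\nu[z^h]-\nu[z]$ has variance at most $Cr_j/n$. Summed over all net points and all radii, the failure probabilities are at most
$$C_\epsilon\sum_j\Big\{\frac1{(dr_j)^2}+\frac{d^{1/10}(d^{-1/3}+r_j)}{nr_j^2}\Big\}\le C_\epsilon\big(\Lambda^{-2}+d^{-7/30}+d^{1/10}n^{-1/2}\big).$$
So with probability at least $1-C_\epsilon\Lambda^{-2}-o(1)$,
$$\|\hat\nu-e(\hat h)P-\mathbb Z_n\|\le C\epsilon(r+n^{-1/2}+\Lambda/d), \tag{24}$$
where $C$ depends on neither $\epsilon$ nor $\Lambda$.

**Part 3: Linearization.** By (21), (23) and Lemma 1,
$$e(\hat h)P=\nu_n+D\mathcal T_\rho(\nu_n)(\hat\nu-\nu_n)+O_P(d^{-1}+r^2).$$
On the event (24), therefore,
$$\big\|\hat\nu-\nu_n-\{I-D\mathcal T_\rho(\nu_n)\}^{-1}\mathbb Z_n\big\|\le C\epsilon(r+n^{-1/2}+\Lambda/d)+O_P(d^{-1}+r^2).$$
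Take $\epsilon$ small, and use (23) and $r=o_P(1)$. This gives $r=O_P(n^{-1/2}+d^{-1})$, and (20) gives the stated rate.

If $d/\sqrt n\to\infty$, the left side is $o_P(n^{-1/2})$, because $\epsilon$ is arbitrary. We can write
$$\mathbb Z_n=\frac1n\sum_iw_i(z_i\delta_{U_i}-\nu_n)+\Big(\frac1n\sum_iw_i-1\Big)\nu_n.$$
Both $\theta$ and $\mathcal T_\rho$ are unchanged when $\nu$ is rescaled. Their derivatives at $\nu_n$ therefore annihilate $\nu_n$, and the second term does not contribute. By (20) and (23), we obtain (7) with $\varphi$ replaced by its analogue $\varphi_n$ at $(\nu_n,\rho_n)$.

Both functions are centered, and $\varphi_n\to\varphi$ in $L^2(P)$ by Lemma 1. The replacement thus costs $o_P(n^{-1/2})$. The central limit theorem completes the proof. ∎

### A.4 Proof of Theorem 2

Subtracting the unweighted version of (7) from the weighted one gives
$$\sqrt n(\hat\theta^*-\hat\theta)=n^{-1/2}\sum_i(w_i-1)\varphi(U_i)+o_P(1).$$
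By Markov's inequality, the remainder is also negligible conditionally on $A$ and the positions, in probability. By the Lindeberg theorem, the conditional law of the sum converges to $N(0,\Sigma)$.

Hence the conditional distribution function of $\sqrt n\,g^T(\hat\theta^*-\hat\theta)$ converges uniformly, in probability, to that of $N(0,g^T\Sigma g)$. Averaging over the positions given $A$ preserves this convergence. Both claims now follow from Theorem 1 and the symmetry of the limit. ∎

### A.5 Proof of Theorem 3

Keep the notation of Section A.3, and define $f_i$ using $(h_n,L_n)$. Now $\rho_0=0$ and $r=O_P(1/d)$. So $\hat\tau$ is $O_P(1)$-stable for $(h_n,L_n)$, and (22) gives
$$\sum_i|x_i|=O_P(n/\sqrt d),\qquad\sum_i\gamma_i|x_i|=O_P(n/d). \tag{25}$$

**Part 1: Expansion of the criterion.** Put $J_n=J(\theta_{ELBO})$. From (5), $2J_n=\int h_n^Td\nu_n=\mathbb E\max_ah_{n,a}(U_1)$. The derivative of $B_{ab}L_{ab}+M_{ab}$ with respect to $B_{ab}$ is $L_{ab}$. It follows that the derivative of $J(\theta(\nu))$ at $\nu_n$ is
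$$\dot\nu\mapsto\int(h_n-2J_n\mathbf 1)^Td\dot\nu.$$
The corresponding functional at $\nu_0$ annihilates the range of $\mathcal D_{h_0}$, because $h_{0,a}=h_{0,b}$ on the support of $\omega_{ab}^{h_0}$. Hence
$$g_0^T\varphi(u)=\max_ah_{0,a}(u)-\mathbb E\max_ah_{0,a}(U_1).$$

Since the classes touch, some pair $a,b$ has a boundary point with $p>0$. At this point $\nabla h_{0,a}\ne\nabla h_{0,b}$. So $g_0^T\varphi$ is not constant nearby, and $\sigma>0$. Also rows $a$ and $b$ of $L^0$ must differ, so $\kappa>0$.

Write $\mathcal B(x',x)=\sum_{i,j}X_{ij}(x_i')^TL_nx_j$. Expand $J(\hat\theta)-J_n$ using (20), and note that $\mathcal N(z)=o_P(1/d)$. The result is
$$g_0^T(\hat\theta-\theta_{ELBO})=\frac1n\sum_iw_i\,g_0^T\varphi(U_i)+\frac1{nd}\Big\{\sum_if_i(z)^Tx_i+\frac12\mathcal B(x,x)\Big\}+o_P(1/d). \tag{26}$$

**Part 2: Reduction to a single update.** Put $z_i'=e(f_i(z))$ and $x_i'=w_i(z_i'-z_i)$. The event $x_i'\ne0$ requires $d\gamma_i\le C|\xi_i|$. Given $U_i$, it has probability at most $C(1+\sqrt d\gamma_i)^{-4}$. By Lemma 1(i), $x'$ also satisfies (25).

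Let $S=\{i:\gamma_i\le d^{-1/3}\}$. With probability tending to one, $\rho|S|\le Cd^{2/3}$. By (25), the parts of $x$ and $x'$ outside $S$ have total absolute mass $O_P(nd^{-2/3})$. Use Lemma 3 with $\mu=d^{2/5}$ on $S\times S$, and use (9) on the other blocks. This gives
$$|\mathcal B(x,x)|+|\mathcal B(x',x)|=O_P\Big\{d^{2/5}\frac n{\sqrt d}+\sqrt d\,(nd^{-2/3})^{1/2}(nd^{-1/2})^{1/2}\Big\}=o_P(n).$$
Apply (11) with $y'=z_i'$, $y=z_i$ and $s=\log d$. Then
$$0\le\sum_if_i(z)^T(x_i'-x_i)\le-\mathcal B(x'-x,x)+O_P(n\log d/\sqrt d)=o_P(n).$$
So the expression in braces in (26) equals $\sum_iw_i\Delta_i+o_P(n)$, where
$$\Delta_i=\max_af_{ia}(z)-f_i(z)^Tz_i.$$

**Part 3: The constant.** Condition on $(U_j,w_j)_{j\ne1}$ and use the coupling (13). Up to an error of mean $O(d^{-1/2})$,
$$\Delta_1=d\int_0^1\dot h_\zeta(U_1)^T\big\{e\big((h_n+s\dot h_\zeta)(U_1)\big)-e\big(h_n(U_1)\big)\big\}\,ds.$$
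Indeed, the error is at most $C(1+|\zeta|^2)$, and it vanishes unless $\gamma_1\le C(1+|\zeta|^2)/\sqrt d$. By Lemma 1(ii), the conditional mean of $\Delta_1$ is
$$\frac12\sum_{a<b}\sum_c(L_{n,ac}-L_{n,bc})^2\int s_c^2\,d\omega^{h_n}_{ab}+O(d^{-1/2}).$$
This quantity is bounded. It converges in probability to $\kappa\mathbb Ew_1^2$, because $\mathcal D_h$ is continuous in $h$ and $s_c(u)^2\to\mathbb Ew_1^2\int W(u,v)\,d\nu_{0,c}(v)$ uniformly in $u$.

For the variance, let $\Delta_1',\Delta_2'$ be computed with $X_{12}$ set to zero. Then $|\Delta_i-\Delta_i'|\le C|X_{12}|$. Given the positions and weights, $X_{12}$ is independent of $(\Delta_1',\Delta_2')$ and has mean absolute value at most $C\rho$. Thus
$$\mathbb E(w_1\Delta_1w_2\Delta_2)=\mathbb E(w_1\Delta_1'w_2\Delta_2')+O(\rho).$$
Given $(U_j,w_j)_{j\ge3}$, the variables $w_1\Delta_1'$ and $w_2\Delta_2'$ are independent. So the right side tends to $(\kappa\mathbb Ew_1^2)^2$. Also $\mathbb E\Delta_1^2\le C\mathbb E|\xi_1|^2\le Cd=o(n)$. Therefore $n^{-1}\sum_iw_i\Delta_i\to\kappa\mathbb Ew_1^2$ in $L^2$, which proves (8).

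**Part 4: Coverage.** We have $\mathbb Ew_1^2=1$ for the original fit and $\mathbb Ew_1^2=2$ for the replicate.

If $d_*>0$, then $\sqrt n\,g_0^T(\hat\theta-\theta_{ELBO})$ converges to $Z\sim N(\kappa/d_*,\sigma^2)$. As in Section A.4, the conditional law of $\sqrt n\,g_0^T(\hat\theta^*-\hat\theta)$ has the same limit. The coverage thus tends to $\mathbb P(|Z+\kappa/d_*|\le\sigma z_{1-\alpha/2})$, which is the stated expression.

If $d_*=0$, then $d\,g_0^T(\hat\theta^*-\theta_{ELBO})\to2\kappa$ in probability. Both endpoints of the CI then exceed the target with probability tending to one. ∎

### A.6 Proof of Theorem 4

**Part 1: The influence function has a jump.** We claim that there is a point $u_0$ with $p(u_0)>0$, at which exactly two coordinates $a,b$ of $h_0$ are maximal, such that $G\{(e_a-e_b)\delta_{u_0}\}\ne0$.

Suppose not. Then (6) gives $G\,D\mathcal T_{\rho_0}(\nu_0)=0$, and hence $G=D\theta(\nu_0)$. But the $\pi$-component of $D\theta(\nu_0)\{(e_a-e_b)\delta_u\}$ is $e_a-e_b\ne0$. Since the classes touch, this is a contradiction.

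**Part 2: The perturbation.** Near $u_0$, use smooth coordinates $(t,y)$ with $t=h_{n,a}-h_{n,b}$. Fix an integer $k>2/\epsilon$, and put $\ell=d^{-1/2}n^{-\epsilon/2}$. Choose a smooth, compactly supported $\phi$ with $\phi^{(k-1)}(0)\ne0$. Choose a smooth probability density $\phi_1(y)$ concentrated near the $y$-coordinate of $u_0$; it is omitted if $q=1$. Define
$$d\Upsilon=\ell\,\phi^{(k)}(t/\ell)\,\phi_1(y)\,dt\,dy,\qquad P_n'=P+\Upsilon.$$
The signed measure $\Upsilon$ has mass zero and total variation $O(\ell^2)$, and its density is at most $C\ell p$ in absolute value. After multiplying $\phi$ by a small constant, property 1 holds.

The new population map is $\mathcal T'(\nu)=\mathcal T_\rho(\nu)+e(h_\nu)\Upsilon$. The added term has norm $O(\ell^2)$ and, by Lemma 1(i), Lipschitz constant $O(\ell)$. So
$$\nu\mapsto\nu+\{I-D\mathcal T_{\rho_0}(\nu_0)\}^{-1}\{\mathcal T'(\nu)-\nu\}$$
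is a contraction of a small fixed ball around $\nu_0$. Its fixed point satisfies $\|\nu_n'-\nu_n\|=O(\ell^2)$. Linearizing gives
$$\theta(\nu_n')-\theta_{ELBO}=G\{e(h_n)\Upsilon\}+o(\ell^2)=-\ell^2\phi^{(k-1)}(0)\int G\{(e_a-e_b)\delta_{(0,y)}\}\phi_1(y)\,dy+o(\ell^2).$$
By Part 1, the integral stays away from zero if the support of $\phi_1$ is small. This proves property 3.

**Part 3: Indistinguishability.** Replace $P$ by $P_n'$ one vertex at a time. Given the other positions, let $Q_u$ be the probability mass function of row $i$ of $A$ when $U_i=u$. No other edge depends on $U_i$.

The ratio $\partial_t^kQ_u/Q_u$ is a sum of products of derivatives of $\log Q_u$ whose orders add to $k$. Under $Q_u$, the first derivative is a centered sum whose $L^s$ norm is $O(\sqrt d)$ for each fixed $s$. A derivative of order $j\ge2$ is at most $C(d+\sum_lA_{il})$ in absolute value, so its $L^s$ norm is $O(d^{j/2})$. Hölder's inequality gives $\|\partial_t^kQ_u\|_1\le Cd^{k/2}$.

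Integrating by parts $k$ times, we get
$$\Big\|\int Q_u\,d\Upsilon(u)\Big\|_1\le C\ell^{k+2}d^{k/2}\le Cn^{-k\epsilon/2}.$$
Summing over the $n$ replacements proves property 2. ∎

### A.7 Proof of Proposition 1

We use the support function argument of Choi and Wolfe (2014) and Choi (2017). The convex sets $\{\nu[\tau]\}$ and $\mathcal Z$ have support functions $n^{-1}\sum_iw_i\max_a\psi_a(U_i)$ and $\mathbb E\max_a\psi_a(U_1)$. The unit ball of $\mathbb H^K$ consists of uniformly bounded Lipschitz functions, so the first converges to the second uniformly on it. Hence $\{\nu[\tau]\}$ converges to the compact set $\mathcal Z$ in Hausdorff distance, in probability.

Next, uniformly in $\tau$, the maximum of (2) over $\theta$ equals
$$\log\rho\sum_{i<j}w_iw_jA_{ij}+nd\{J(\theta(\nu[\tau]))+o_P(1)\}. \tag{27}$$
To see this, note that the last sum in (2) is $O(n)$ after maximizing over $\pi$. For pairs of classes with masses bounded below, use (20) and $\sup_\tau|\mathcal N(\tau)|\le C/\sqrt d$.

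Now suppose the smaller mass in a pair is a small number $t$. Its weighted edge count is at most $Cndt$ by (9), its weighted number of vertex pairs is at least $n^2t^2-Cnt$, and its fitted $B_{ab}$ is at most $1/\rho\le n$. Its contribution to the braces in (27) is therefore $O\{t\log(1/t)+n^{-1}\log n\}$. This proves (27).

The function $J(\theta(\nu))$ is uniformly continuous, jointly with $\rho$, on nonnegative vectors of measures with total mass near one. This is because $\min W\le B_{ab}(\nu)\le\max W$. Part (a) follows by the usual argmax argument. The maximizer then has interior values of $\pi$ and $B$, so it solves (3)–(4).

For (b), the weights are independent of $\hat\tau$, so the weighted measure $\nu[\hat\tau]$ also converges to $\nu_0$. Fix a small $\epsilon>0$. By (27) and strict local maximality, with probability tending to one, every $\tau$ with $\epsilon\le\|\nu[\tau]-\nu_0\|\le2\epsilon$ has a smaller profiled ELBO than the starting point.

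The iteration never decreases the profiled ELBO, and each step moves $\nu[\tau]$ by $O(1/n)$. So it stays within $\epsilon$ of $\nu_0$. In this region each block update is continuous and is the unique maximizer of (2) in its block. Hence every limit point solves (3)–(4). ∎
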